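# Margins of Gaussian Bayesian Networks Can Require Depth $2^{\Omega(n^2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-marginalized directed acyclic graphs (pmDAGs) were proposed for representing margins of Gaussian Bayesian networks. On $n$ visible variables they have depth at most $n+1$. In this article, we show how much deeper a representation may have to be. We consider acyclic linear Gaussian networks with scalar nodes and free edge weights. For every $n\ge 19$ and every integer $3\le D\le 2^{n(n-16)/34}$, we construct a network of depth $D$ on $n$ visible variables whose set of marginal distributions is not that of any shallower network, however wide. The two sets are in fact at Hausdorff distance $1$ in total variation, the largest possible value. The constructed models satisfy no equality constraints. We also exhibit at least $2^{2^{n(n-16)/34}}$ marginal models at pairwise distance $1$. Hence no class of structures described by $2^{o(n^2)}$ bits, such as hyper-graphs on the visible variables, represents all Gaussian margins.

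## 1 Introduction

A margin of a Bayesian network need not be a Bayesian network, which has led to a search for graphical classes that are stable under marginalization. Ancestral graphs are stable as far as conditional independence is concerned (Richardson and Spirtes, 2002). When the latent state spaces are unrestricted, Evans (2016) preserves the entire marginal model. He turns every latent variable into a root and merges roots with nested sets of children. The result is a hyper-graph on the visible variables, called an mDAG.

Both operations can change a Gaussian model. Saremi (2023) showed this and introduced pmDAGs, in which latent variables are roots but are not merged. He proposed them as a representation of Gaussian margins and fitted them as linear feed-forward neural networks. Sturma and Drton (2025) also showed that turning latent variables into roots changes the model and can change identifiability. Such results on latent variables with parents concern one particular transformation. They leave open whether some other pmDAG, or a graph with a few more latent layers, always gives the correct margin.

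There are reasons to expect a shallow representation. A centered Gaussian margin on $n$ variables consists of only $n(n+1)/2$ numbers. Its rank constraints are governed by vertex cuts (Sullivant et al., 2010), and all vertex cuts between $k$ terminals of a DAG can be preserved with $O(k^2)$ nodes (He et al., 2021). Fox et al. (2015) asked how many latent variables are needed to represent a Gaussian mixed graph model. Constructions with one root for each of many subsets, as in the factor-width cones of Boman et al. (2005), use exponentially many latent variables but have depth two. We are not aware of a published lower bound on the depth that Gaussian marginalization requires.

Our first contribution is a strict depth hierarchy. For $n\ge19$ and every integer $3\le D\le 2^{n(n-16)/34}$, some Gaussian margin on $n$ variables requires depth exactly $D$ (Corollary 15). This strengthens the earlier instability results in three ways:

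(i) It applies to every competing acyclic linear Gaussian network with scalar nodes and free weights, of any width.

(ii) It applies to approximate representations. A shallower network either misses distributions of the margin or adds distributions to it, at total variation distance arbitrarily close to $1$.

(iii) For large $n$, the required depth far exceeds the number of subsets of the visible variables.

Our second contribution concerns structures that need not be DAGs. We construct at least $2^{2^{n(n-16)/34}}$ margins, no two of which can share even an approximate representation (Theorem 17). Thus, for large $n$, no hyper-graph on the visible variables can do for Gaussian networks what mDAGs do for unrestricted ones.

The proof is best compared with the non-Gaussian linear case. There, the influence vector of each noise term is identifiable up to scale and order, and ranks among these vectors characterize equivalence (Dai et al., 2026). In the Gaussian case one sees only a sum of outer products of these vectors. We recover a few vectors at a time from singular limits of the model. An addressing scheme lets $O(n)$ vectors single out one of $2^{\Omega(n^2)}$ latent nodes. We place these nodes along a path and show that any competitor must contain an equally long path. This last step uses the classical link between minors and disjoint paths (Lindström, 1973) and Menger's theorem.

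### 1.1 Outline

§2 We fix the graphical structures and their Gaussian models.

§3 We define approximate representation and show that it preserves the column spaces of singular limits.

§4 We use these column spaces to transfer influence vectors between graphs.

§5 We construct the graphs and show how an address is read.

§6 We identify a pattern of influence vectors that forces a long path.

§7 We prove the two lower bounds.

§8 We discuss their scope.

## 2 Preliminaries

We write $q[v]$ for a coordinate of a vector, $e_v$ for a standard basis vector, $\operatorname{col}$ for column space, and $\operatorname{cl}$ for Euclidean closure. We often use the fact that finitely many nonzero real polynomials are simultaneously nonzero on a dense set. Appendix A summarizes the notation.

### 2.1 Graphical Definitions

All paths are directed. Every node is an ancestor and a descendant of itself.

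**Definition 1 (lvDAG, pmDAG, depth)** *A* latent variable DAG *(lvDAG) is a finite DAG whose nodes are divided into a visible set $V$ and a latent set containing all roots. It is a* pmDAG *if every latent node is a root. Its* depth *is the largest number of nodes on a path.*

The two classes are those of Saremi (2023). Throughout, $n=\operatorname{card}(V)$. A pmDAG has depth at most $n+1$.

### 2.2 Probabilistic Definitions

Each lvDAG comes with a set of *noisy* nodes. Given real edge weights $w$ and real scales $s$, the variable at a node is the weighted sum of its parents. At a noisy node $u$, we add $s_u$ times an independent standard Gaussian variable.

**Definition 2 (marginal Gaussian model)** *The* influence vector *$a_u(w)\in\mathbb R^V$ of a node $u$ has as its $v$-coordinate the sum, over all paths from $u$ to $v$, of the product of the weights on the path. The visible covariance matrix is*

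$$\Sigma(w,s)=\sum_{u\text{ noisy}} s_u^2\,a_u(w)\,a_u(w)^\top. \tag{1}$$

*The* model *$\mathfrak M(\mathfrak G)$ of an lvDAG $\mathfrak G$ is the set of positive definite matrices of this form. We consider only nonempty models.*

Since $\det\Sigma(w,s)$ is then a nonzero polynomial, every matrix (1), singular or not, belongs to $\operatorname{cl}\mathfrak M(\mathfrak G)$.

**Remark 3** *When all nodes are noisy, we obtain the margins of a Gaussian Bayesian network, which form Saremi's indeterministic model. When only the roots are noisy, we obtain his deterministic model. In the graphs that we construct, all nodes are noisy. A competing graph may have any noisy set, and our proofs also allow it to have visible roots. Requiring nonzero weights or scales leaves the closure of a model unchanged and does not affect the lower bounds.*

## 3 Problem Definition

We identify a positive definite matrix with the centered Gaussian distribution having that covariance. We write $\mathrm{TV}\in[0,1]$ for total variation distance.

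**Definition 4 (distance between models)** *For nonempty sets $\mathfrak M,\mathfrak M'$ of positive definite matrices on $V$, let*

$$\Delta(\mathfrak M,\mathfrak M')=\max\Big\{\sup_{\Sigma\in\mathfrak M}\inf_{\Sigma'\in\mathfrak M'}\mathrm{TV}(\Sigma,\Sigma'),\ \sup_{\Sigma'\in\mathfrak M'}\inf_{\Sigma\in\mathfrak M}\mathrm{TV}(\Sigma,\Sigma')\Big\}.$$

*For lvDAGs, $\Delta(\mathfrak G,\mathfrak H)$ is the distance between their models.*

A class is stable under marginalization if every lvDAG $\mathfrak G$ has the same model as some member $\mathfrak H$ of the class. We study the much weaker requirement $\Delta(\mathfrak G,\mathfrak H)<1$. Both directions in Definition 4 are needed, because a complete DAG contains every Gaussian distribution and so covers every model from one side.

### 3.1 The Distance and Singular Limits

We use a single invariant of a model, its set of *limiting ranges*:

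$$\operatorname{Ran}(\mathfrak M)=\{\operatorname{col}\Sigma:\Sigma\in\operatorname{cl}\mathfrak M\}.$$

We abbreviate $\operatorname{Ran}(\mathfrak M(\mathfrak G))$ to $\operatorname{Ran}(\mathfrak G)$.

**Lemma 5** *If $\Delta(\mathfrak M,\mathfrak M')<1$, then $\operatorname{Ran}(\mathfrak M)=\operatorname{Ran}(\mathfrak M')$.*

**Proof** Fix $\delta$ with $\Delta(\mathfrak M,\mathfrak M')<\delta<1$. The event $\{|x|\le r^{1/4}\}$ shows that the distance between $\mathrm{Normal}(0,1)$ and $\mathrm{Normal}(0,r)$ tends to $1$ as $r\to\infty$. Hence there is a constant $C$ such that centered univariate Gaussians within distance $\delta$ have variance ratio in $[1/C,C]$.

Let $\Sigma_\nu\in\mathfrak M$ converge to $\Sigma$, and choose $\Sigma'_\nu\in\mathfrak M'$ within distance $\delta$ of $\Sigma_\nu$. Applying a linear functional cannot increase total variation, so

$$C^{-1}\Sigma_\nu\preceq\Sigma'_\nu\preceq C\Sigma_\nu.$$

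A subsequence of $\Sigma'_\nu$ converges to some $\Sigma'$ with $C^{-1}\Sigma\preceq\Sigma'\preceq C\Sigma$. The matrices $\Sigma$ and $\Sigma'$ have the same kernel, hence the same column space. The reverse inclusion is symmetric. ■

## 4 Transfer of Influence Vectors

A subspace does not determine the vectors that span it. We remove this ambiguity by reserving a set $Z\subseteq V$ of visible nodes, called *labels*.

**Definition 6 (sparsity, selection, clean tuple)** *Let $Y\subseteq Z$.*

*(i) An lvDAG is* $Z$-sparse *if, for every noisy node, the set of its visible descendants either contains at most one label or consists of exactly two labels and nothing else.*

*(ii) A* $Y$-selection *is a map $S$ from $Y$ to the noisy nodes. Its set of* configurations *is*

$$\mathcal C(S)=\big\{\big(\lambda_z\,a_{S(z)}(w)\big)_{z\in Y}\ :\ w\text{ a weighting},\ \lambda\in\mathbb R^Y\big\}.$$

*(iii) A tuple $q=(q_z)_{z\in Y}$ of vectors in $\mathbb R^V$ is* clean *if each $q_z$ is nonzero at $z$ and zero at all other labels, and any two of its vectors have linearly independent restrictions to $V\setminus Z$.*

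**Lemma 7 (transfer)** *Suppose that $\mathfrak G$ is $Z$-sparse and $\operatorname{Ran}(\mathfrak G)=\operatorname{Ran}(\mathfrak H)$. Then:*

*(a) $\mathfrak H$ is $Z$-sparse.*

*(b) If $S$ is a $Y$-selection of either graph and $q\in\mathcal C(S)$ is clean, then $q\in\operatorname{cl}\mathcal C(S')$ for some $Y$-selection $S'$ of the other graph.*

**Proof** The proof is given in Appendix B. ■

## 5 Addressed lvDAGs

### 5.1 Construction

Fix integers $d>h\ge1$. A *prefix* of length $j\le h$ is a sequence $\omega=(\omega_1,\dots,\omega_j)$ with $\omega_m\in\{0,1\}^{d-m}$. We write $|\omega|$ for its length and $\omega|m$ for its first $m$ terms. An *address* is a prefix of length $h$. The number of addresses is

$$N=2^{hd-h(h+1)/2}.$$

Fix an integer $3\le D\le N$ and distinct addresses $\sigma(0),\dots,\sigma(D-1)$. The *color* of an integer $i$ is $\kappa(i)=1$ if $i$ is odd and $\kappa(i)=2$ if $i$ is even.

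**Definition 8 (addressed lvDAG)** *The lvDAG $\mathfrak G_{d,h,D}$, with all nodes noisy, is built in the following steps.*

*(a)* Visible nodes. *Take $X=\{x_1,\dots,x_d\}$, three* terminals *$t_0,t_1,t_2$, and two* tags *$y_1,y_2$. For each color $k$, take a set $Z_k$ of $4h+1$ labels. It consists of a label $z_{k,j,\varepsilon,\pi}$ of* level *$j$ for each $0\le j<h$ and $\varepsilon,\pi\in\{0,1\}$, and a label $z_k$ of level $h$. Put $Z=Z_1\cup Z_2$.*

*(b)* Bases. *Each prefix $\omega$ has a list of nodes $B^\omega=(b^\omega_1,\dots,b^\omega_{d-|\omega|})$, starting with $B^\varnothing=(x_1,\dots,x_d)$. If $|\omega|<h$, then for $1\le l<d-|\omega|$ and $\varepsilon\in\{0,1\}$, add a latent node $c^\omega_{l,\varepsilon}$ with children $b^\omega_l$ and $b^\omega_{l+1}$. For the prefix obtained by appending $\eta$ to $\omega$, set*

$$b^{\omega\eta}_l=c^\omega_{l,\eta[l]}.$$

*(c)* Probes. *For each prefix $\omega$ of length $j<h$, each color $k$, and each $\varepsilon,\pi\in\{0,1\}$, add a latent root $p^\omega_{k,\varepsilon,\pi}$. Its children are the label $z_{k,j,\varepsilon,\pi}$, the tag $y_k$, the nodes $c^\omega_{l,\varepsilon}$ with $l\equiv\pi\pmod 2$, and every member of $B^\omega$ that is not a child of one of these nodes.*

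*(d)* Chain. *Put $v_0=t_0$. For $1\le i<D$, add a latent node $v_i$ with children $v_{i-1}$ and $t_{\kappa(i)}$.*

*(e)* Keys. *For $0\le i<D-1$, add a latent root $r_i$ pointing to $v_i$. Put $r_{D-1}=v_{D-1}$. For every $0\le i<D$, let $r_i$ also point to $z_{\kappa(i)}$, to $y_{\kappa(i)}$, and to all members of $B^{\sigma(i)}$.*

*(f)* Pairs. *For every pair of visible nodes, add a latent root with these two children.*

We call $\omega$ the prefix of the probe $p^\omega_{k,\varepsilon,\pi}$, and $\sigma(i)$ the prefix of the key $r_i$. A probe or key is determined by its label and its prefix, and the length of the prefix is the level of the label. Each member of $B^\omega$ has a parent in $B^{\omega\eta}$. Therefore a probe or key with prefix $\omega$ is an ancestor of every member of $B^{\omega|m}$, for all $0\le m\le|\omega|$.

**Lemma 9** *The lvDAG $\mathfrak G_{d,h,D}$ has $n=d+8h+7$ visible nodes, has depth $\max\{D,h+2\}$, and is $Z$-sparse. Its model has nonempty interior in the space of symmetric matrices.*

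**Proof** There are $d+3+2+2(4h+1)$ visible nodes, all of them sinks. The longest paths ending in a terminal have $D$ nodes, and the longest ending in $X$ have $h+2$. Paths ending in a tag or label have at most two nodes. The parents of labels are roots, and only those in step (f) can have two labels as children. This gives sparsity.

Now set all scales to zero except at the visible nodes and the roots in step (f). The model contains every sum of a positive diagonal matrix and nonnegative multiples of the matrices $(e_v\pm e_{v'})(e_v\pm e_{v'})^\top$, with one sign chosen for each pair. It thus contains every strictly diagonally dominant symmetric matrix with positive diagonal. ■

**Example 1** *Let $d=3$ and $h=1$, and view the restrictions of influence vectors to $X$ as points of the projective plane. The four probes of one color reveal two points on the line $x_1x_2$ and two on the line $x_2x_3$. Choosing one point on each line gives four new lines. A generic key lies on exactly one of them, which tells us its address. In general, four probes reveal $2^{d-j-1}$ hyperplanes of a space of dimension $d-j$. The next probes lie in one of these hyperplanes, and the process repeats there. Each level uses a constant number of labels and supplies $d-j-1$ address bits.*

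### 5.2 Reading an Address

For $0\le i<D$ and $k=\kappa(i)$, let $S_i$ be the $Z_k$-selection consisting of the key $r_i$ and the probes along its address:

$$S_i(z_k)=r_i,\qquad S_i(z_{k,j,\varepsilon,\pi})=p^{\sigma(i)|j}_{k,\varepsilon,\pi}.$$

No other selection can produce a generic configuration of $S_i$, even in the limit.

**Lemma 10 (address polynomial)** *Let $0\le i<D$ and $k=\kappa(i)$. There is a polynomial $P_i$ in the tuple $q=(q_z)_{z\in Z_k}$ with the following properties.*

*(a) It does not vanish identically on $\mathcal C(S_i)$.*

*(b) It vanishes on $\mathcal C(S)$ for every other $Z_k$-selection $S$ of $\mathfrak G_{d,h,D}$.*

*(c) If $P_i(q)\neq0$, then for all distinct $z,z'\in Z_k$ the following are nonzero:*

$$q_z[z],\qquad q_z[y_k],\qquad q_z[x_1],\qquad q_z[y_k]\,q_{z'}[x_1]-q_{z'}[y_k]\,q_z[x_1],\qquad q_{z_k}[t_0]. \tag{2}$$

**Proof** The proof is given in Appendix B. ■

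## 6 Staircases

Let $\mathfrak H$ be any lvDAG whose visible nodes include $t_0,t_1,t_2$. These nodes may have children in $\mathfrak H$. For an ancestor $u$ of $t_0$, define

$$\rho_k(u)=\frac{a_u[t_k]}{a_u[t_0]},\qquad k\in\{1,2\}.$$

These are rational functions of the weights, and we compare them as such.

**Definition 11 (staircase)** *A* staircase of length $D$ *is a sequence $u_0,\dots,u_{D-1}$ of ancestors of $t_0$ such that $\rho_1(u_0)=\rho_2(u_0)=0$ and, for $1\le i<D$,*

$$\rho_{\kappa(i-1)}(u_i)=\rho_{\kappa(i-1)}(u_{i-1}),\qquad \rho_{\kappa(i)}(u_i)\neq\rho_{\kappa(i)}(u_{i-1}).$$

In words, the points $(\rho_1(u_i),\rho_2(u_i))$ start at the origin and move horizontally and vertically in turn. The keys of $\mathfrak G_{d,h,D}$ form a staircase. The nodes of a staircase need not lie on a common path, but their existence forces a long one.

**Lemma 12** *An lvDAG with a staircase of length $D$ has depth at least $D$.*

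**Proof** Let $u$ be an ancestor of $t_0$. Call $g$ a *$k$-bottleneck* of $u$ if it lies on every path from $u$ to $t_0$ and on every path from $u$ to $t_k$. This is the notion of a post-dominator in a flow graph. The node $u$ is a $k$-bottleneck of itself. All its $k$-bottlenecks lie on one path to $t_0$, and we let $\beta_k(u)$ be the last of them. We need three facts.

(i) *If $g$ is a $k$-bottleneck of $u$, then $\rho_k(g)=\rho_k(u)$ and $\beta_k(g)=\beta_k(u)$.* The coordinates $a_u[t_0]$ and $a_u[t_k]$ are the corresponding coordinates of $a_g$ multiplied by the path sum from $u$ to $g$. This proves the first equality. For the second, a descendant of $g$ is a $k$-bottleneck of $u$ exactly when it is one of $g$. Indeed, each relevant path from $u$ passes through $g$. Conversely, each relevant path from $g$ extends backward to $u$, and by acyclicity the added nodes are not descendants of $g$.

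(ii) *If $g$ is a descendant of $u$ and an ancestor of $\beta_k(u)$, then $\beta_k(g)=\beta_k(u)$.* The same backward extension shows that $\beta_k(u)$ is a $k$-bottleneck of $g$. It is also one of $u$, so (i) applies to both.

(iii) *$\rho_k(u)=\rho_k(u')$ if and only if $\beta_k(u)=\beta_k(u')$.* The "if" direction follows from (i). Conversely, let $u\ne u'$ have equal ratios. Then $a_u[t_0]a_{u'}[t_k]-a_u[t_k]a_{u'}[t_0]$ vanishes identically. There cannot be two vertex-disjoint paths from $\{u,u'\}$ to $\{t_0,t_k\}$, since weights $1$ on them and $0$ elsewhere would make this determinant $\pm1$. By Menger's theorem, one node meets all paths between these sets. It is a $k$-bottleneck of both $u$ and $u'$, and (i) applies.

Now take the staircase and put $g_i=\beta_{\kappa(i)}(u_i)$ and $g_{-1}=t_0$. The node $u_0$ reaches neither $t_1$ nor $t_2$, so $\beta_1(u_0)=\beta_2(u_0)=t_0$. Together with (iii), this gives

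$$\beta_{\kappa(i-1)}(u_i)=g_{i-1}\quad(i\ge0),\qquad g_i\neq\beta_{\kappa(i)}(u_{i-1})=g_{i-2}\quad(i\ge1). \tag{3}$$

We show by induction on $i\ge1$ that $g_i$ is a proper ancestor of $g_{i-1}$. We know that $g_{i-1}$ is an ancestor of $g_{i-2}$, by induction or, for $i=1$, because both equal $t_0$.

Both $g_i$ and $g_{i-1}$ lie on every path from $u_i$ to $t_0$. If the claim fails, $g_{i-1}$ is therefore an ancestor of $g_i$. Applying (ii) to $u_i$ gives $\beta_{\kappa(i)}(g_{i-1})=g_i$. Applying (ii) to $u_{i-1}$ gives $\beta_{\kappa(i)}(g_{i-1})=g_{i-2}$. This contradicts (3).

Thus a single path contains the $D$ distinct nodes $g_{D-1},\dots,g_0$. ■

The limiting ranges let us inspect two consecutive keys at a time. A competitor might try to imitate each pair in a separate part of its graph. The next lemma shows that these imitations must nevertheless fit together.

**Lemma 13** *If $\operatorname{Ran}(\mathfrak H)=\operatorname{Ran}(\mathfrak G_{d,h,D})$, then $\mathfrak H$ has a staircase of length $D$.*

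**Proof** The proof is given in Appendix B. ■

## 7 Marginal Instability of Shallow lvDAGs

### 7.1 The Depth Hierarchy

**Theorem 14** *Let $d>h\ge1$ and $h+2\le D\le 2^{hd-h(h+1)/2}$. The lvDAG $\mathfrak G=\mathfrak G_{d,h,D}$ has $d+8h+7$ visible nodes and depth $D$. Every lvDAG $\mathfrak H$ on the same visible nodes with depth less than $D$ satisfies $\Delta(\mathfrak G,\mathfrak H)=1$.*

**Proof** The first statement is in Lemma 9. If $\Delta(\mathfrak G,\mathfrak H)<1$, the limiting ranges agree by Lemma 5. By Lemma 13, $\mathfrak H$ has a staircase of length $D$. By Lemma 12, its depth is at least $D$. ■

**Corollary 15** *For all integers $n\ge19$ and $3\le D\le2^{n(n-16)/34}$, there is an lvDAG of depth $D$ on $n$ visible nodes that is at distance $1$ from every shallower lvDAG on these nodes. Its model has nonempty interior, so no nonzero polynomial in the covariances vanishes on it.*

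**Proof** With $d=n-8h-7$, the number of addresses satisfies

$$\log_2N=\tfrac12\,h\,(2n-15-17h). \tag{4}$$

Let $h^*=\lfloor n/17\rfloor$ and write $17h^*=n-e$ with $0\le e\le16$. For $1\le h\le h^*$ we have $n\ge17h\ge9h+8$, so $d>h$. At $h=h^*$,

$$\log_2N=\frac{n^2-15n+e(15-e)}{34}\ge\frac{n^2-15n-16}{34}\ge\frac{n(n-16)}{34}.$$

If $D\ge h^*+2$, apply Theorem 14 with $h=h^*$. Otherwise apply it with $h=1$, for which $N=2^{n-16}\ge h^*+1\ge D$. The last statement follows from Lemma 9. ■

**Corollary 16** *For every $n\ge21$, some margin of a Gaussian Bayesian network on $n$ visible variables is at distance $1$ from the model of every pmDAG.*

**Proof** Apply Theorem 14 with $h=1$, $d=n-15$ and $D=n+2\le2^{n-16}$. ■

These bounds carry over to the neural networks used to fit pmDAGs. Consider a linear feed-forward network with independent Gaussian inputs, free weights, and any fixed pattern of connections, including skip connections. It is an lvDAG whose noisy nodes are its inputs. If its output model is within distance less than $1$ of the model in Theorem 14, it has at least $D$ layers, counting the input layer.

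**Example 2** *Take $n=50$ and $h=2$ in (4). Some margin on $50$ variables requires $2^{51}$ layers at any width. Every pmDAG on these variables has depth at most $51$.*

The separation also holds in Kullback-Leibler divergence. The Bretagnolle-Huber inequality states that $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$. Hence, if $\Delta=1$, then for every finite bound, one model has a member whose divergence from all members of the other exceeds that bound, in either order of the arguments.

### 7.2 The Number of Gaussian Margins

One could avoid deep graphs by using a different type of structure. The next theorem bounds the size of any such structure, whatever its interpretation.

**Theorem 17** *Let $n\ge19$ and $K=2^{n(n-16)/34}$. There are at least $2^K$ lvDAGs on the same $n$ visible nodes at pairwise distance $1$.*

*Moreover, let $\mathfrak F$ be any family of nonempty sets of positive definite matrices such that every lvDAG model on these nodes is at distance less than $1$ from some member of $\mathfrak F$. Then $\mathfrak F$ has at least $2^K$ members. Any encoding of its members by distinct binary strings uses at least $K$ bits for some member.*

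**Proof** Let $h=\lfloor n/17\rfloor$, $d=n-8h-7$, and $\mathfrak G=\mathfrak G_{d,h,N}$, so that $N\ge K$. For $J\subseteq\{0,\dots,N-1\}$, obtain $\mathfrak G_J$ by deleting the edge $r_i\to z_{\kappa(i)}$ for each $i\notin J$. These lvDAGs are $Z$-sparse. Each configuration of $\mathfrak G_J$ is also a configuration of the same selection in $\mathfrak G$.

Suppose that $i\in J\setminus J'$ and $\operatorname{Ran}(\mathfrak G_J)=\operatorname{Ran}(\mathfrak G_{J'})$. The set $\mathcal C(S_i)$ is the same in $\mathfrak G_J$ as in $\mathfrak G$, because the deleted edges leave roots that $S_i$ does not select. Choose $q$ in this set with $P_i(q)\ne0$. It is clean by Lemma 10(c).

By Lemma 7, $q$ is a limit of configurations of a selection of $\mathfrak G_{J'}$. By Lemma 10(b), that selection is $S_i$. But $r_i$ does not reach its label $z=z_{\kappa(i)}$ in $\mathfrak G_{J'}$. Hence $q_z[z]=0$, contradicting Lemma 10(c).

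The $2^N$ graphs therefore have distinct sets of limiting ranges. By Lemma 5, they are at pairwise distance $1$, and no member of $\mathfrak F$ is at distance less than $1$ from two of them. Finally, there are fewer than $2^N$ binary strings of length less than $N$. ■

**Remark 18** *A structure that attaches polynomially many bits to every subset of $V$, or even to every ordered list of distinct visible nodes, has a description of $2^{O(n\log n)}$ bits. Theorem 17 excludes all such structures for large $n$.*

## 8 Concluding Notes

We showed that pmDAGs cannot be made stable under Gaussian marginalization by allowing a moderate number of additional latent layers. Each further layer gives new marginal models, up to depth at least $2^{n(n-16)/34}$. Any other representation of all Gaussian margins needs at least that many bits in the worst case. These results concern which models can be represented. They do not affect the fitting of a pmDAG that is assumed to be correct.

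The depth bound concerns acyclic networks with scalar nodes and free weights. The counting bound has no such restriction and also covers cycles, tied weights and vector-valued nodes. Both bounds compare whole sets of distributions, and both use covariance matrices that approach singularity. We have not estimated how close to singular they must be. We also prove no matching upper bound, and we do not know whether $n^2$ is the correct order of the exponent.

## Appendix A. Summary of Notation

| Notation | Description | First appearance |
|---|---|---|
| $a_u(w)$ | influence vector of node $u$ | Def. 2 |
| $\mathfrak M(\mathfrak G)$ | marginal Gaussian model | Def. 2 |
| $\Delta$ | Hausdorff distance in total variation | Def. 4 |
| $\operatorname{Ran}$ | set of limiting ranges | §3.1 |
| $\mathcal C(S)$ | configurations of a selection | Def. 6 |
| $\sigma(i),\ \kappa(i)$ | address and color of the $i$-th key | §5.1 |
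| $B^\omega$ | list of nodes associated with a prefix | Def. 8 |
| $S_i,\ P_i$ | selection and polynomial of the $i$-th key | §5.2 |
| $\rho_k(u)$ | ratio of the influences on $t_k$ and $t_0$ | §6 |

## Appendix B. Proofs of the Lemmata

**Proof of Lemma 7** Let $E$ be the span of the influence vectors of some noisy nodes in one graph, at a fixed weighting. The sum of their outer products has the form (1) and has column space $E$. Thus $E$ is also the column space of a limit of matrices $\Sigma(w^\nu,s^\nu)$ of the other graph.

The traces of these matrices are bounded. After passing to a subsequence, the limits

$$\ell_u=\lim_\nu s^\nu_u\,a_u(w^\nu)$$

exist for all noisy nodes $u$ of the other graph. The limiting matrix is $\sum_u\ell_u\ell_u^\top$, so the vectors $\ell_u$ span $E$. Each $\ell_u$ is supported on the visible descendants of $u$.

(a) Take a noisy node $u'$ of $\mathfrak H$ with a visible descendant, and set all weights to $1$. The support of $a_{u'}$ is exactly its set of visible descendants. Apply the preceding argument to the line spanned by $a_{u'}$. Some $\ell_u$ is a nonzero multiple of $a_{u'}$, so the visible descendants of $u'$ are among those of a noisy node of $\mathfrak G$. The condition in Definition 6(i) passes to subsets.

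(b) Let $E$ be the span of the $q_z$, which are linearly independent by their label coordinates. Write $\ell_u=\sum_z\mu_zq_z$. The labels at which $\ell_u$ is nonzero are exactly those with $\mu_z\ne0$. By sparsity there are at most two. If there were two, $\ell_u$ would vanish on $V\setminus Z$, contrary to cleanness.

Each $\ell_u$ is therefore a multiple of a single $q_z$. Since these vectors span $E$, for every $z\in Y$ there is a noisy node $S'(z)$ for which $\ell_{S'(z)}$ is a nonzero multiple of $q_z$. Rescaling the convergent sequences gives $q\in\operatorname{cl}\mathcal C(S')$. ■

**Proof of Lemma 10** The set $\mathcal C(S_i)$ is the image of a polynomial map. If finitely many polynomials are each not identically zero on it, neither is their product.

Let $Q$ be the product of the expressions in (2). None vanishes identically on $\mathcal C(S_i)$. Indeed, each selected node reaches its label, $y_k$ and $x_1$, and the key reaches $t_0$. The determinants are nonzero polynomials because the weights on edges into $y_k$ are distinct variables that do not occur in the $x_1$-coordinates.

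The polynomial $Q$ vanishes on $\mathcal C(S)$ unless each $S(z)$ reaches $z$, $y_k$ and $x_1$. In that case $S(z)$ is a probe or key with label $z$. For each such $S\neq S_i$, we construct a polynomial $Q_S$ that vanishes on $\mathcal C(S)$ but not identically on $\mathcal C(S_i)$. Then $P_i=Q\prod_SQ_S$ has the required properties.

A bar denotes restriction to $X$. Let $A^\omega$ be the matrix with columns $\bar a_b$ for $b\in B^\omega$, in order. Then $A^\varnothing=I$, and $A^{\omega\eta}$ is $A^\omega$ times a bidiagonal matrix of weights. Consequently $\operatorname{col}A^{\omega\eta}\subseteq\operatorname{col}A^\omega$, and $A^\omega$ has independent columns when the weights occurring in it are nonzero. A probe or key $u$ with prefix $\omega$ has $\bar a_u\in\operatorname{col}A^\omega$.

*Step 1: reconstructing a basis from probes.* Say that a $Z_k$-selection *follows* $\omega$ if, at each level $j<|\omega|$, it selects the four probes of color $k$ with prefix $\omega|j$, each at its own label. We construct a matrix $F^\omega(q)$ of polynomials with the following property. If $q$ is a configuration of a selection that follows $\omega$, with all weights and multipliers $\lambda_z$ nonzero, then $F^\omega(q)$ is $A^\omega$ times an invertible diagonal matrix.

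Put $F^\varnothing=I$. Suppose that $F=F^\omega(q)$ has been constructed, with columns $F_1,F_2,\dots$, and consider the prefix $\omega\eta$. To define column $l$ of $F^{\omega\eta}$, let $z=z_{k,|\omega|,\eta[l],\pi}$ with $\pi\equiv l\pmod2$, and set

$$\gamma=\operatorname{adj}(F^\top F)\,F^\top\bar q_z,\qquad F^{\omega\eta}_l=\gamma[l]\,F_l+\gamma[l+1]\,F_{l+1}.$$

Suppose that the selection follows $\omega\eta$ and all parameters are nonzero. Then $\gamma$ is the coefficient vector of $\bar q_z$ in the columns of $F$, multiplied by $\det(F^\top F)\ne0$. The probe $p$ selected at $z$ reaches $b^\omega_l$ and $b^\omega_{l+1}$ only through $c=c^\omega_{l,\eta[l]}$, whose only children are these two nodes. Hence

$$F^{\omega\eta}_l=\det(F^\top F)\,\lambda_z\,w_{pc}\,\bar a_c.$$

This is a nonzero multiple of column $l$ of $A^{\omega\eta}$, as required.

*Step 2: a polynomial vanishing on $\mathcal C(S)$.* Write $\sigma=\sigma(i)$. Choose a label $z$ of smallest level $j$ with $S(z)\ne S_i(z)$. The prefix $\omega$ of $S(z)$ has length $j$ and differs from $\sigma|j$. Let $m$, with $1\le m\le j$, be the first index at which they differ, and put $\tau=\omega|m$. Both $S$ and $S_i$ follow $\tau$, since they agree below level $j$ and $\tau|(m-1)=\sigma|(m-1)$.

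Define $Q_S(q)$ as the Gram determinant of the columns of $F^\tau(q)$ together with $\bar q_z$. For a configuration of $S$ with nonzero parameters,

$$\bar q_z\in\operatorname{col}A^\omega\subseteq\operatorname{col}A^\tau=\operatorname{col}F^\tau(q).$$

Thus $Q_S(q)=0$. By continuity, $Q_S$ vanishes on all of $\mathcal C(S)$.

*Step 3: it does not vanish identically on $\mathcal C(S_i)$.* Let $u=S_i(z)$. By Step 1, it suffices to show that the Gram determinant of $[A^\tau\mid\bar a_u]$ is a nonzero polynomial in the weights. It is then nonzero at some weighting with no zero entries.

Choose $l$ with $\sigma_m[l]\ne\tau_m[l]$, and let $c=b^{\sigma|m}_l$. This node is a descendant of $u$ and does not belong to $B^\tau$. Assign weights as follows:

- Give weight $1$ to all edges leaving the nodes $c^{\omega'}_{l',\varepsilon}$ with $|\omega'|<m$, except the edge from $c$ to $b^{\sigma|(m-1)}_{l+1}$.
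- Give weight $1$ to the edges of one path from $u$ to $c$. Their tails are not among the nodes in the previous item.
- Give weight $0$ to every other edge.

The columns of $A^{\sigma|(m-1)}$ are independent. In this basis, the columns of $A^\tau$ are $e_1+e_2,\ e_2+e_3,\dots$, while $\bar a_u=\bar a_c=e_l$. The former are independent and have alternating coordinate sum zero. The vector $e_l$ does not have alternating sum zero. The Gram determinant is therefore nonzero. ■

**Proof of Lemma 13** By Lemma 7(a), $\mathfrak H$ is $Z$-sparse. Say that a $Z_{\kappa(i)}$-selection $S'$ of $\mathfrak H$ *imitates* $S_i$ if $P_i$ does not vanish identically on $\mathcal C(S')$.

Let $S'$ imitate $S_i$, and let $q\in\mathcal C(S')$ satisfy $P_i(q)\ne0$. Each $q_z$ is nonzero at $z$ and at a tag, so by sparsity it vanishes at all other labels. The determinants in (2) then show that $q$ is clean. Lemma 7(b) and Lemma 10(b) give $q\in\operatorname{cl}\mathcal C(S_i)$. Such tuples are dense in $\mathcal C(S')$, so

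$$\mathcal C(S')\subseteq\operatorname{cl}\mathcal C(S_i). \tag{5}$$

In particular, all vectors in a configuration of $S'$ vanish at the tag of the other color. Define

$$U_i=\{S'(z_{\kappa(i)}):S'\text{ imitates }S_i\}.$$

By the last expression in (2), every member of $U_i$ is an ancestor of $t_0$.

For a tuple $q$ indexed by all of $Z$, let

$$M_k(q)=q_{z_1}[t_0]\,q_{z_2}[t_k]-q_{z_1}[t_k]\,q_{z_2}[t_0].$$

We evaluate $P_i$ on such a tuple by restricting it to $Z_{\kappa(i)}$. For $1\le i<D$, the selections $S_i$ and $S_{i-1}$ have different colors and together form a $Z$-selection $T_i$ of $\mathfrak G_{d,h,D}$. On the terminals, the influence vector of $r_i$ is a multiple of that of $v_i$, and

$$a_{v_i}=w_{v_iv_{i-1}}\,a_{v_{i-1}}+w_{v_it_{\kappa(i)}}\,e_{t_{\kappa(i)}}.$$

It follows that $M_{\kappa(i-1)}$ vanishes on $\mathcal C(T_i)$, whereas $M_{\kappa(i)}$ does not vanish identically there. We now prove three claims.

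(a) *Both ratios vanish on $U_0$.* The key $r_0$ reaches neither $t_1$ nor $t_2$, so this follows from (5).

(b) *For $1\le i<D$, some $u\in U_i$ and $u'\in U_{i-1}$ satisfy $\rho_{\kappa(i)}(u)\ne\rho_{\kappa(i)}(u')$.* Choose $q\in\mathcal C(T_i)$ at which $P_i$, $P_{i-1}$ and $M_{\kappa(i)}$ are all nonzero. This tuple is clean. Two vectors of the same color are independent off $Z$ by (2), and two vectors of different colors are independent on the tags.

By Lemma 7(b), $q\in\operatorname{cl}\mathcal C(T')$ for a $Z$-selection $T'$ of $\mathfrak H$. None of the three polynomials vanishes identically on $\mathcal C(T')$. The two halves of $T'$ therefore imitate $S_i$ and $S_{i-1}$, and the nodes $T'(z_1)$ and $T'(z_2)$ have different ratios $\rho_{\kappa(i)}$. In particular, all the sets $U_i$ are nonempty.

(c) *For $1\le i<D$, all $u\in U_i$ and $u'\in U_{i-1}$ satisfy $\rho_{\kappa(i-1)}(u)=\rho_{\kappa(i-1)}(u')$.* Choose imitating selections that give $u$ and $u'$, and combine them into a $Z$-selection $T'$ of $\mathfrak H$. For a dense set of parameters, its configuration $q$ satisfies $P_i(q)P_{i-1}(q)\ne0$. Such a tuple is clean: its two halves are clean, and by (2) and (5), vectors of different colors are independent on the tags.

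By Lemma 7(b), $q\in\operatorname{cl}\mathcal C(T)$ for a $Z$-selection $T$ of $\mathfrak G_{d,h,D}$. Applying Lemma 10(b) to each color gives $T=T_i$. Hence $M_{\kappa(i-1)}(q)=0$. By density, this holds on all of $\mathcal C(T')$, which proves the claim.

To finish, choose any $u_0\in U_0$, and for $i\ge1$ let $u_i$ be the node $u$ supplied by (b). Claims (a) and (c) give all the equalities in Definition 11.

For the inequalities, note that $\rho_{\kappa(i)}$ is constant on $U_{i-1}$. For $i=1$ this is (a). For $i\ge2$ it follows from (c) at index $i-1$, because $\kappa(i)=\kappa(i-2)$ and $U_{i-2}$ is nonempty. We may therefore replace the node $u'$ in (b) by $u_{i-1}$. Thus $u_0,\dots,u_{D-1}$ is a staircase. ■
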